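# Thinly Calibrated but Valid: The Label Cost of Certifying LLMs with a Stratified Judge

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy hypothesis testing (Feng et al., 2026) certifies a language model by correcting an LLM judge's verdicts with one true positive rate (TPR) and one false positive rate (FPR). If these rates differ across response types and the calibration set is reused for a new model, each type needs its own rates. We determine how many human labels this costs. Suppose there are $K$ equally frequent types, the judge has $\mathrm{TPR}-\mathrm{FPR}\ge\gamma$ on each, and the model is $\Delta$ below the failure threshold. The number of labels necessary and sufficient is of order

$$\frac1{\gamma^2\Delta^2}+\frac{K\log(1/\Delta)}{\sqrt\gamma}+\frac{K\log^4(1/\Delta)}{\gamma^2\log^3(K/\Delta)}.$$

The labels spent on one type can therefore be far too few to show that the judge beats chance there. Our contributions are: (1) a test with finite-sample type-I error control for every judge; (2) matching label bounds for arbitrary type frequencies, which knowing $\gamma$ in advance does not improve; and (3) the exact Oracle Gap, $\operatorname{sech}^2(m\operatorname{artanh}\sqrt\gamma)$, that remains when each of many types has $m$ labelled failures and $m$ labelled passes.

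## 1 Introduction

LLM judges make evaluation cheap, but a certificate built on their verdicts must account for their errors. The Noisy Hypothesis Testing (Noisy HT) procedure of Feng et al. (2026) estimates the judge's TPR and FPR on a human-labelled calibration set. It then tests whether the model's failure rate $R_M$ is below a threshold $\alpha$ by comparing the judge's flag rate with $\alpha'=\mathrm{FPR}+(\mathrm{TPR}-\mathrm{FPR})\alpha$.

This procedure conditions on the human labels and never uses their frequency as an estimate of $R_M$. Its calibration set could thus be curated once and reused for many models. Standard prediction-powered inference (PPI), by contrast, needs labelled responses from the model being evaluated.

Reuse requires the two rates to carry over, and pooled rates need not. Consider two equally frequent response types and a judge with no false positives. The judge catches every failure of the first type and a fraction $\gamma<1$ of the second. A balanced calibration set gives $\alpha'\to\alpha(1+\gamma)/2$. A model that fails only on the second type, at rate $2\alpha\le1$, has $R_M=\alpha$ and flag rate $\alpha\gamma$. It is wrongly certified with probability tending to one.

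The remedy is to stratify the two rates, an extension that Feng et al. mention for future work. Finer strata make it more plausible that the rates carry over, but they leave fewer labels in each stratum. This leads to our question: *How many human labels does certification need when the judge has its own error rates on every stratum?*

One might expect each stratum to need at least order $\gamma^{-2}$ labels, the number required to distinguish a margin $\mathrm{TPR}-\mathrm{FPR}=\gamma$ from zero. This is false. When strata are numerous enough, the dependence on $\gamma$ falls to $\gamma^{-1/2}$, and no further.

**Contributions.**

1. **A valid stratified test.** Its type-I error is controlled at every sample size, even if the judge is useless or worse than chance on some strata (Theorem 5.1).
2. **The label cost of stratification.** For arbitrary stratum weights, we find the optimal number of labels and an allocation attaining it, up to constant factors in the count and in $\Delta$. The lower bound covers every fixed allocation and every test, including tests given a correct bound on the judge's margin (Theorems 5.2 and 5.3).
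3. **An exact Oracle Gap.** With a fixed number of labels per stratum, we find the sharp threshold on the failure rates that can be certified (Theorem 5.5).

## 2 Related Work

**Correcting an imperfect judge.** The correction behind Noisy HT is due to Rogan and Gladen (1978). Lee et al. (2025) apply it to LLM judges, and Chen et al. (2026) compare its efficiency with that of PPI (Angelopoulos et al., 2023). Shen et al. (2026) add prior constraints on the judge's rates. Bayer et al. (2022) allow a stratified population but keep a single pair of error rates. Stratified PPI (Fisch et al., 2024) uses labelled responses from the evaluated model. *We let the rates vary over arbitrarily many strata and use no labels from the model being certified.*

**Polynomial methods.** Our tools have three main sources.

- Lee and Weidner (2021) bound treatment effects without overlap by replacing an inverse propensity with a polynomial whose error has a known sign. Identity (2) below applies their device to the judge's margin.
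- Carpentier et al. (2021) compose Chebyshev polynomials with an exponential to estimate the smallest of many Gaussian means. Our polynomial (3) is a discrete version of this idea. The third term of our rate is the counterpart of their $\log^{-3/2}$ rate.
- Lower bounds by moment matching go back to Lepski et al. (1999). Wu and Yang (2019) combine them with the best polynomial approximation of $1/x$.

Zeng et al. (2024) and Tan and Syrgkanis (2026) use related methods for treatment effects with many discrete cells. *Our result concerns a different functional. It is tight jointly in the margin, the tolerance and the whole weight vector, and it optimises over the allocation of labels.*

## 3 Certification Setting

Responses fall into finitely or countably many strata $s$, such as topics or individual benchmark prompts. The stratum weights $\pi_s>0$ are known and sum to one. The model fails on stratum $s$ with probability $R_s$, so $R_M=\sum_s\pi_sR_s$.

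On stratum $s$ the judge has rates $\mathrm{TPR}_s,\mathrm{FPR}_s$ and **margin** $x_s=\mathrm{TPR}_s-\mathrm{FPR}_s$. It flags the model's responses at rate $q_s=\mathrm{FPR}_s+x_sR_s$.

A **design** fixes the sizes of three samples in each stratum:

- verdicts $A_{s,i}\sim\mathrm{Ber}(\mathrm{TPR}_s)$ on human-labelled failures;
- verdicts $B_{s,i}\sim\mathrm{Ber}(\mathrm{FPR}_s)$ on human-labelled passes;
- $N_s$ verdicts with law $\mathrm{Ber}(q_s)$ on the model's unlabelled responses, with average $\hat q_s$.

All verdicts are independent. The cost $n_M$ of the design is its total number of human-labelled items.

Fix $\alpha\in(0,1)$ and $\zeta\in(0,1/2)$. We test $\mathcal H_0:R_M\ge\alpha$, and rejecting it certifies the model. A possibly randomised test is

- **valid** if its type-I error is at most $\zeta$ for all judges and all models with $R_M\ge\alpha$;
- **$(\gamma,\Delta)$-powerful** if its type-II error is at most $\zeta$ whenever $R_M\le\alpha-\Delta$ and all $x_s\ge\gamma$.

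Let $n^*$ be the least cost of a design that admits a valid, $(\gamma,\Delta)$-powerful test.

## 4 Stratified Noisy Hypothesis Testing: Procedure

### 4.1 Problem Reformulation

In each stratum,

$$\mathrm{TPR}_s-q_s=(1-R_s)\,x_s.\tag{1}$$

Solving for $R_s$ requires division by $x_s$, which a few labels cannot estimate well. Instead, take a polynomial $r\ge0$ on $[-1,1]$ with $r(0)=1$, and put $p(x)=(1-r(x))/x$. Then

$$1-(\mathrm{TPR}_s-q_s)\,p(x_s)=R_s+(1-R_s)\,r(x_s)\ \ge\ R_s.\tag{2}$$

The left side is a polynomial in the means of the observed verdicts, so it has an unbiased estimator. It bounds $R_s$ for every judge, and the bound is tight where $r$ is small.

Let $T_d$ be the Chebyshev polynomial of degree $d$. For $\gamma\in(0,1)$ and integers $d,t\ge1$, we use

$$r_{d,t}(x)=\frac{1+T_d\big(2(1-x)^t(1-\gamma)^{-t}-1\big)}{1+T_d\big(2(1-\gamma)^{-t}-1\big)}.\tag{3}$$

Define coefficients $w_i$ by $p(x)=\sum_{i=0}^{dt-1}w_i(1-x)^i$.

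### 4.2 Judge Modelling

We calibrate a finite set $\mathcal C$ of strata. Stratum $s\in\mathcal C$ has parameters $d_s,t_s$, receives $m_s\ge d_st_s$ labelled items of each class, and has $N_s\ge1$. Dropping the index $s$, let $U_l=1-A_l+B_l$ and

$$Y=\sum_{i=0}^{dt-1}w_i\ \operatorname*{avg}_{|J|=i,\ j\notin J}\Big[(A_j-\hat q)\prod_{l\in J}U_l\Big],\tag{4}$$

where $j\in\{1,\dots,m\}$ and $J\subseteq\{1,\dots,m\}$. These averages can be computed in polynomial time from elementary symmetric polynomials.

Since $\mathbb EU_l=1-x$, independence gives $\mathbb EY=(\mathrm{TPR}-q)p(x)$. Thus $1-Y$ is unbiased for (2).

### 4.3 Judge Based Testing

Uncalibrated strata are counted as failing entirely. A screening step excludes the judges for which $Y_s$ could have a large variance.

> **Algorithm 1: Stratified Noisy Hypothesis Test**
>
> **Input:** the verdicts; $\alpha,\zeta,\gamma$; the parameters $(d_s,t_s)_{s\in\mathcal C}$.
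>
> 1. For $s\in\mathcal C$, let $\hat x_s=m_s^{-1}\sum_i(A_{s,i}-B_{s,i})$ and $b_s=\sqrt{\log(2|\mathcal C|/\zeta)/m_s}$.
> 2. If $\hat x_s<\gamma-b_s$ for some $s\in\mathcal C$, stop without certifying.
> 3. Let $V_s$ be the maximum of $\operatorname{Var}Y_s$ over all $(R_s,\mathrm{TPR}_s,\mathrm{FPR}_s)$ with $x_s\ge\gamma-2b_s$. Put $V=\sum_{s\in\mathcal C}\pi_s^2V_s$.
> 4. Compute $\hat R=1-\sum_{s\in\mathcal C}\pi_sY_s$. Certify if $\hat R<\alpha-\sqrt{V/\zeta}$.

## 5 Stratified Noisy Hypothesis Testing: Guarantees

### 5.1 Type-I and Type-II Error Guarantees

The first theorem is proved in Appendix B.

**Theorem 5.1.** *Algorithm 1 is valid for every choice of its parameters and sample sizes.*

**Implication: Safety without trusting the judge.** The input $\gamma$ is only a planning value. An optimistic choice can cost power, but it cannot raise the type-I error above $\zeta$.

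To describe the label cost, let $\varepsilon\in(0,1/3)$ and let $\tau$ be the unique solution of

$$\sum_s\min(\pi_s,\tau)=\varepsilon.$$

Put $\ell_s=\max\{0,\log(\pi_s/\tau)\}$ and $L=\log(1/\tau)$, and define

$$\Lambda(\varepsilon)=\frac1{\gamma^2\varepsilon^2}+\sum_s\left(\frac{\ell_s}{\sqrt\gamma}+\frac{\ell_s^4}{\gamma^2L^3}\right).\tag{5}$$

In the next two theorems, $c,C,C_1,\Delta_0$ are positive constants that depend only on $\alpha$ and $\zeta$. The upper bound is proved in Appendix C.

**Theorem 5.2.** *For all weights $\pi$, all $\gamma\in(0,0.9]$ and all $\Delta\in(0,\Delta_0]$, there is a design with*

$$\sum_sN_s\le n_M\le C\,\Lambda(\Delta/8)$$

*on which Algorithm 1, suitably tuned, is $(\gamma,\Delta)$-powerful.*

**Implication: How to spend the labels.** One part of the budget is the cost of a single stratum and is spread in proportion to $\pi_s$. The rest depends only logarithmically on $\pi_s$. Strata lighter than $\tau$ receive no labels.

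### 5.2 Stratified Testing vs Testing with a Known Bound on the Judge

Feng et al. propose using prior bounds on the judge to save labels. Our lower bound, proved in Appendix D, grants the test such a bound.

**Theorem 5.3.** *Let $\pi,\gamma,\Delta$ be as in Theorem 5.2, and take any design. Suppose a test is told every $q_s$ exactly and has type-I error at most $\zeta$ for judges with all $x_s\ge\gamma$. If the test is $(\gamma,\Delta)$-powerful, then*

$$n_M\ge c\,\Lambda(C_1\Delta).$$

Together, the two theorems give $c\,\Lambda(C_1\Delta)\le n^*\le C\,\Lambda(\Delta/8)$. For $K$ equal weights we have $\tau=\varepsilon/K$ and $\ell_s=\log(1/\varepsilon)$. The two sides then have the same order once $\Delta_0\le C_1^{-2}$.

**Corollary 5.4.** *For $K$ equally weighted strata, uniformly in $K\ge1$, $\gamma\le0.9$ and $\Delta\le\Delta_0$,*

$$n^*\asymp\frac1{\gamma^2\Delta^2}+\frac{K\log(1/\Delta)}{\sqrt\gamma}+\frac{K\log^4(1/\Delta)}{\gamma^2\log^3(K/\Delta)}.$$

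**Implication: A known margin saves only constants.** Algorithm 1 protects against every judge and uses no more unlabelled responses than labelled ones. A correct lower bound on the margin, together with unlimited unlabelled data, improves on it by constant factors at most.

### 5.3 Stratified Testing vs Oracle Testing

An Oracle knows all the judge's rates. When all $x_s\ge\gamma$, it can solve (1) and certify any model with $R_M<\alpha$, given enough verdicts. The next theorem, proved in Appendix E, shows exactly what is lost with $m$ labelled items per class and stratum. Define

$$G_m(\gamma)=\operatorname{sech}^2\big(m\operatorname{artanh}\sqrt\gamma\big).$$

**Theorem 5.5.** *Fix $m\ge1$, $\gamma\in(0,1)$ and $R\in[0,\alpha)$. Take $K\to\infty$ equally weighted strata, each with $m$ labelled failures, $m$ labelled passes and any $N_s\ge1$. Consider the worst-case probability of certification over all models with $R_M\le R$ and all judges with every $x_s\ge\gamma$.*

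1. *If $R+(1-R)G_m(\gamma)<\alpha$, this probability tends to one for Algorithm 1 with $d_s=m$ and $t_s=1$.*
2. *If $R+(1-R)G_m(\gamma)>\alpha$, its limit superior is at most $\zeta$ for every sequence of valid tests.*

**Implication: A gap that more strata cannot close.** Both datasets grow without bound here, yet the gap persists. If $G_m(\gamma)>\alpha$, even a model that never fails cannot be reliably certified. The gap shrinks geometrically in $m$.

## 6 Worked Examples

**Judges of fixed quality.** For fixed $\gamma$, Corollary 5.4 reads $n^*\asymp\Delta^{-2}+K\log(1/\Delta)$. Stratification costs only a constant factor exactly when $K=O(\Delta^{-2}/\log(1/\Delta))$.

**Weak judges.** For fixed $\Delta$ and $K\ge2$, the cost per stratum has order $\gamma^{-1/2}+\gamma^{-2}/\log^3K$. It reaches its floor of $\gamma^{-1/2}$ when $\log K\gtrsim\gamma^{-1/2}$.

**Long-tailed response types.** Let $\pi_s\propto s^{-a}$ with $a>1$. If $k$ strata are heavier than $\tau$, then $\varepsilon\asymp k^{1-a}$ and $\sum_s\ell_s\asymp\sum_s\ell_s^4\asymp k$. As $\Delta\to0$, with constants depending also on $a$,

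$$n^*\asymp\frac1{\gamma^2\Delta^2}+\Delta^{-1/(a-1)}\left(\frac1{\sqrt\gamma}+\frac1{\gamma^2\log^3(1/\Delta)}\right).$$

Infinitely many types cost the same order as one type exactly when $a\ge3/2$.

**Size of the Oracle Gap.** Some values of $G_m(\gamma)$ are:

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $\gamma=0.8$ | 0.200 | 0.012 | 0.0007 | 0.00004 |
| $\gamma=0.5$ | 0.500 | 0.111 | 0.020 | 0.0035 |
| $\gamma=0.2$ | 0.800 | 0.444 | 0.200 | 0.082 |

Take $\alpha=0.25$ and $\gamma=0.5$, with prompts as strata. One labelled failure and one labelled pass per prompt guarantee certification at no failure rate. Three of each suffice for every $R_M\le0.234$, given enough prompts.

## 7 Conclusion

Certification with a stratified judge does not require an accurate estimate of its rates on any one stratum. The label cost is given by (5). It is attained by a test that is valid for every judge, and a known bound on the margin does not reduce its order.

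**Limitations.** We assume that the judge's rates within a stratum carry over from the calibration items to the model's responses. The lower bounds concern designs fixed in advance, such as a published calibration set. They do not cover an auditor who draws strata at random after the model is fixed, or who labels sequentially. The constants in Theorems 5.2 and 5.3 are far from optimal, and we report no experiments.

# Appendix

## A Bias and Variance in One Stratum

**Lemma A.1.** *Let $r=r_{d,t}$ and $g=1-(1-\gamma)^t$.*

1. *$r(0)=1$, and $r\ge0$ on $[-1,1]$.*
2. *On $[\gamma,1]$, $r\le G_d(g)\le4e^{-2d\sqrt g}$.*
3. *$|w_i|\le6^d$. If $d=1$, then $r(x)=(1-x)^t$ and every $w_i=1$.*

*Proof.* For $x\le1$, the argument of $T_d$ in the numerator of (3) is at least $-1$. Since $T_d\ge-1$ on $[-1,\infty)$, part 1 follows.

For $x\in[\gamma,1]$ that argument lies in $[-1,1]$, so the numerator is at most 2. The argument in the denominator is

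$$y=\frac{1+g}{1-g}=\cosh(2\operatorname{artanh}\sqrt g).$$

The denominator therefore equals $2\cosh^2(d\operatorname{artanh}\sqrt g)$, which gives part 2.

For part 3, write $r=\sum_{j=0}^dc_jv^j$ with $v=(1-x)^t$. Since $\sum_jc_j=1$,

$$p(x)=\sum_jc_j\sum_{i<tj}(1-x)^i,\qquad\text{so}\qquad|w_i|\le\sum_j|c_j|.$$

All $d$ roots of $1+T_d$, counted with multiplicity, lie in $[-1,1]$. Hence all roots in $v$ are nonnegative and the $c_j$ alternate in sign. Evaluating at $v=-1$ gives

$$\sum_j|c_j|\le\frac{1+T_d(y+2)}{1+T_d(y)}\le6^d,$$

because $y^d\le T_d(y)\le(2y)^d$ for all $y\ge1$. The case $d=1$ is immediate. ∎

**Lemma A.2.** *Let $m=2n$, $N\ge n$ and $k=dt\le n$.*

1. *If $d=1$, $x\ge k/n$ and $nx^2\ge1$, then $\operatorname{Var}Y\le200/(nx^2)$.*
2. *If $x\ge-\xi$ with $\xi\ge0$, then $\operatorname{Var}Y\le5\cdot36^d\exp\{3(k^2/n+k\xi)\}$.*

*Proof.* Let $\hat\beta=n^{-1}\sum_{j\le n}A_j-\hat q$. Then $\operatorname{Var}\hat\beta\le1/(2n)$, and $|\mathbb E\hat\beta|\le|x|$ by (1). Let $\hat u_i$ be the average of $\prod_{l\in J}U_l$ over the $i$-subsets of $\{n+1,\dots,2n\}$, and put $\hat p=\sum_iw_i\hat u_i$.

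The statistic $Y$ is the average of $\hat\beta\hat p$ over all permutations of the $2n$ pairs $(A_l,B_l)$. By convexity and the independence of $\hat\beta$ and $\hat p$,

$$\operatorname{Var}Y\le\operatorname{Var}(\hat\beta\hat p)\le x^2\operatorname{Var}\hat p+\frac{p(x)^2+\operatorname{Var}\hat p}{2n}.\tag{6}$$

Put $u=1-x$ and $\sigma^2=\operatorname{Var}U_l\le1/2$. Expand $\hat u_i$ in the products of the variables $U_l-u$, which are orthogonal. Using $\binom ij/\binom nj\le(i/n)^j$, we get

$$\operatorname{Var}\hat u_i=\sum_{j=1}^i\frac{\binom ij^2u^{2(i-j)}\sigma^{2j}}{\binom nj}\le\Big(u^2+\frac i{2n}\Big)^i-u^{2i}\le\frac{i^2}{2n}\Big(u^2+\frac k{2n}\Big)^{i-1}.$$

With $W=\max_i|w_i|$, the triangle inequality gives $\operatorname{Var}\hat p\le W^2D^2$, where

$$D=\frac1{\sqrt{2n}}\sum_{i=1}^{k-1}i\Big(u^2+\frac k{2n}\Big)^{(i-1)/2}.$$

If $x\ge k/n$, then $u^2+k/(2n)\le1-x/2\le(1-x/4)^2$. In that case

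$$D\le\frac1{\sqrt{2n}}\min\Big\{\frac{16}{x^2},\frac{k^2}2\Big\}.\tag{7}$$

In part 1 we have $W=1$ and $0\le p(x)\le1/x$. So (6) and (7) give

$$\operatorname{Var}Y\le\frac{128}{nx^2}+\frac1{2nx^2}+\frac{64}{n^2x^4}\le\frac{200}{nx^2}.$$

For part 2, put $z=k^2/n+k\xi$. From $0\le u\le1+\xi$ we get $|p(x)|\le Wke^z$ and $D^2\le k^4e^{2z}/(8n)$. The last term of (6) is therefore at most $W^2e^{2z}(z/2+z^2/16)$.

If $x\ge k/n$, bounding the minimum in (7) by the geometric mean gives $x^2D^2\le4z$. Otherwise $k|x|\le z$, and $x^2D^2\le z^3e^{2z}/8$. In both cases,

$$\operatorname{Var}Y\le W^2e^{2z}\Big(\frac{9z}2+\frac{z^2}{16}+\frac{z^3}8\Big)\le5W^2e^{3z}.$$

Finally, $W\le6^d$ by Lemma A.1. ∎

## B Proof of Theorem 5.1

Write $r_s=r_{d_s,t_s}$ for $s\in\mathcal C$ and $r_s\equiv1$ otherwise. By (2) and Lemma A.1,

$$\mathbb E\hat R=R_M+\sum_s\pi_s(1-R_s)\,r_s(x_s)\ \ge\ R_M.\tag{8}$$

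Hoeffding's inequality, applied to the $2m_s$ calibration verdicts, gives for either sign

$$\mathbb P\big(\pm(\hat x_s-x_s)\ge b_s\big)\le e^{-m_sb_s^2}=\frac\zeta{2|\mathcal C|}.\tag{9}$$

Suppose $R_M\ge\alpha$. If some $s\in\mathcal C$ has $x_s<\gamma-2b_s$, then by (9) the algorithm passes step 2 with probability at most $\zeta$. Otherwise $\operatorname{Var}\hat R\le V$. Then (8) and Chebyshev's inequality give $\mathbb P(\hat R<\alpha-\sqrt{V/\zeta})\le\zeta$. ∎

## C Proof of Theorem 5.2

In Appendices C and D we write

$$f(y)=\frac y{\sqrt\gamma}+\frac{y^4}{\gamma^2L^3},\qquad\text{so that}\qquad\Lambda(\varepsilon)=\frac1{\gamma^2\varepsilon^2}+\sum_sf(\ell_s).$$

The definition of $\tau$ implies that $\tau\le\varepsilon$, that $\ell_s\le L$, and that at most $\varepsilon/\tau$ strata have $\ell_s>0$.

Set $\varepsilon=\Delta/8$ and $\mathcal C=\{s:\ell_s\ge1\}$. Let $\kappa=100$ and $M=\max\{10^9,800/\zeta\}$. Each $s\in\mathcal C$ receives $m_s=2n_s$ and $N_s=n_s$, with $n_s$ chosen below.

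Take $\Delta_0$ small enough that $5\sqrt\varepsilon\le\zeta$. Then $2|\mathcal C|/\zeta\le1/\tau$, so $b_s^2\le L/n_s$. Call $s\in\mathcal C$ *deep* if $\tau\ge\varepsilon^2$ or $\ell_s\ge L/\kappa$, and *shallow* otherwise.

**Deep strata.** Choose

$$d_s=1,\qquad t_s=\lceil\ell_s/\gamma\rceil,\qquad n_s=\big\lceil M(L+\pi_s/\varepsilon^2)/\gamma^2\big\rceil.$$

Then $r_s\le e^{-\ell_s}$ on $[\gamma,1]$. Also $b_s\le\gamma/4$, so the maximum defining $V_s$ involves only margins $x\ge\gamma/2$. For these, $t_s/n_s\le2\gamma/M\le x$ and $n_sx^2\ge1$. Lemma A.2(1) gives $V_s\le800\varepsilon^2/(M\pi_s)$, and hence

$$\sum_{s\text{ deep}}\pi_s^2V_s\le\zeta\varepsilon^2.$$

If $\tau\ge\varepsilon^2$, then $|\mathcal C|L\le2\varepsilon^{-1}\log(1/\varepsilon)\le2\varepsilon^{-2}$. Otherwise every deep stratum has $L/\gamma^2\le\kappa^4f(\ell_s)$. In both cases, $\sum_{s\text{ deep}}n_s=O(\Lambda(\varepsilon))$.

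**Shallow strata.** Here $\tau<\varepsilon^2$ and $1\le\ell<L/\kappa$, where we drop the index $s$. Choose

$$t=\Big\lceil\frac{(\kappa\ell/L)^2}\gamma\Big\rceil,\qquad d=\Big\lceil\frac\ell{\sqrt{t\gamma}}\Big\rceil,\qquad n=\lceil Mf(\ell)\rceil.$$

These values of $n$ sum to $O(\Lambda(\varepsilon))$. Since $t\gamma\le2$, we have $g\ge1-e^{-t\gamma}\ge t\gamma/4$. Lemma A.1(2) then gives $r\le4e^{-\ell}$ on $[\gamma,1]$.

Since $\ell/\sqrt{t\gamma}\ge1/2$, we also have $d\le2\ell/\sqrt{t\gamma}\le2L/\kappa$. Put $z=\ell/(L\sqrt\gamma)$, so that $f(\ell)=L(z+z^4)$. Then

$$k=dt\le2\ell\sqrt{t/\gamma}\le2\kappa L(z+z^2).$$

The inequalities $z+z^2\le2(z+z^4)$ and $(z+z^2)^2\le4(z+z^4)$ yield

$$k\le4\kappa f(\ell)\le n,\qquad k^2/n\le16\kappa^2L/M.$$

Apply Lemma A.2(2) with $\xi=2\sqrt{L/n}$, for which $k\xi\le8\kappa L/\sqrt M$. This gives

$$e^{2\ell_s}V_s\le5\exp\Big\{L\Big(\frac{2+2\log36}\kappa+\frac{48\kappa^2}M+\frac{24\kappa}{\sqrt M}\Big)\Big\}\le5\tau^{-1/4}.$$

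Using $\pi_s=\tau e^{\ell_s}$, $|\mathcal C|\le\varepsilon/\tau$ and $\tau<\varepsilon^2$, we obtain

$$\sum_{s\text{ shallow}}\pi_s^2V_s\le5\varepsilon\tau^{3/4}\le5\varepsilon^{5/2}\le\zeta\varepsilon^2.$$

**Type-II error.** The design has $n_M=4\sum_sn_s=O(\Lambda(\varepsilon))$ and $V\le2\zeta\varepsilon^2=\zeta\Delta^2/32$.

Suppose all $x_s\ge\gamma$ and $R_M\le\alpha-\Delta$. Every stratum, calibrated or not, has $\pi_sr_s(x_s)\le4\min(\pi_s,\tau)$. By (8), $\mathbb E\hat R\le R_M+4\varepsilon\le\alpha-\Delta/2$.

The threshold in step 4 is at least $\alpha-\Delta/4$. By Chebyshev's inequality, $\hat R$ reaches it with probability at most $16V/\Delta^2\le\zeta/2$. By (9), step 2 stops the algorithm with probability at most $\zeta/2$. ∎

## D Proof of Theorem 5.3

Put $\eta=\min(\alpha,1-\alpha)$, $C_1=2000/\eta$ and $\varepsilon=C_1\Delta$. The quantities $\tau,L,\ell_s,f$ now refer to this $\varepsilon$. In each comparison below, every $q_s$ is the same constant under both hypotheses, so only the calibration verdicts carry information.

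### D.1 The first term

Give every stratum $R_s=\alpha-\Delta$, $\mathrm{TPR}_s=(1+\gamma)/2$ and $\mathrm{FPR}_s=(1-\gamma)/2$. Compare this with $R_s=\alpha$ and both rates lowered by $\gamma\Delta$. The margins and flag rates agree.

For $\Delta\le1/40$ all rates lie in $[1/40,39/40]$, so each label contributes at most $42\gamma^2\Delta^2$ to the Kullback–Leibler divergence. Pinsker's inequality gives

$$n_M\ge\frac{(1-2\zeta)^2}{21\gamma^2\Delta^2}.\tag{10}$$

### D.2 One thinly calibrated stratum

We use Chebyshev's formula for the best approximation of $1/x$ (Timan, 1963, §2.11). For $0<\gamma<\omega$ and $d\ge0$, the least uniform error in approximating $\gamma/x$ on $[\gamma,\omega]$ by a polynomial of degree at most $d$ is

$$\frac{1-\sigma^2}2\Big(\frac{1-\sigma}{1+\sigma}\Big)^d,\qquad\sigma=\sqrt{\gamma/\omega}.$$

By the standard Hahn–Banach duality (see Wu and Yang, 2019), there are probability measures $\mu_0,\mu_1$ on $[\gamma,\omega]$ with equal moments up to order $d$ for which $\delta=\int(\gamma/x)\,d(\mu_0-\mu_1)$ is twice this error. If $\sigma^2\le18/19$, then $2\operatorname{artanh}\sigma\le4.5\sigma$, so

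$$\delta\ge e^{-4.5d\sigma}/19.\tag{11}$$

Suppose $\omega\le0.95$. Let $\bar a\in[0,1]$ be the average of the two means of $\gamma/x$, and let $\theta=\alpha-\eta\bar a\in[0,1]$. To each margin $x\in[\gamma,\omega]$ attach the parameters

$$\mathrm{FPR}=\tfrac1{40}+\theta(\omega-x),\qquad\mathrm{TPR}=\mathrm{FPR}+x,\qquad R=\theta+\eta\gamma/x.\tag{12}$$

Both rates lie in $[1/40,39/40]$, and $R\in[0,1]$. The flag rate $q=1/40+\theta\omega+\eta\gamma$ does not depend on $x$. The mean of $R$ is $\alpha+\eta\delta/2$ under $\mu_0$ and $\alpha-\eta\delta/2$ under $\mu_1$.

**Lemma D.1.** *Let $c_0=10^{-8}$ and $1\le y\le L$. Suppose a stratum has $\nu\le c_0f(y)$ labelled items in total. Then $d$ and $\omega$ can be chosen so that $\delta\ge e^{-y}/19$ and the two mixture laws of its verdicts are at total variation distance*

$$\mathrm{TV}\le e^{-3L}\,\frac{\nu}{c_0f(y)}.$$

*Proof.* Put $z=y/(L\sqrt\gamma)$, so that $f(y)=(1+z^3)y/\sqrt\gamma$.

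If $z\le21$, then $\nu\le y/(5\sqrt\gamma)$. Take $\omega=0.95$ and $d=\nu$, so that (11) gives the bound on $\delta$. Each outcome probability is a polynomial in $x$ of degree at most $\nu$, so the two mixtures coincide.

If $z>21$, take $d=\lceil3L\rceil\le4L$ and $\omega=400/z^2<0.95$. Then $\sigma=y/(20L)\le1/20$, and (11) again gives the bound on $\delta$.

For the distance in this case, note that the $i$th verdict $Z_i$ has mean $p_i+a_i(x-\gamma)$, where $|a_i|\le1$ and $p_i(1-p_i)\ge1/42$. The likelihood ratio against $x=\gamma$ is

$$\prod_{i=1}^\nu\big(1+(x-\gamma)X_i\big),\qquad X_i=\frac{a_i(Z_i-p_i)}{p_i(1-p_i)}.$$

Under $x=\gamma$, the $X_i$ are independent and centred, with variance at most 42. Expand the product and integrate against $\mu_0-\mu_1$. The terms of degree at most $d$ vanish, and the rest are orthogonal. By Cauchy–Schwarz,

$$(2\,\mathrm{TV})^2\le\sum_{j>d}\binom\nu j42^j\omega^{2j}\le\sum_{j>d}\Big(\frac{42e\,\nu\omega^2}{3L}\Big)^j.$$

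Let $u=\nu/(c_0f(y))\le1$. Since $f(y)\le2Lz^4$, the expression in parentheses is at most $0.122u\le e^{-2}u$. The sum is therefore at most $u^2e^{-6L}$. ∎

### D.3 An allocation inequality

**Lemma D.2.** *If $v_s\ge0$ and $\sum_s\pi_se^{-v_s}\le\varepsilon/4$, then $\sum_sf(\ell_s)\le1544\sum_sf(v_s)$.*

*Proof.* The strata with $v_s<1/2$ have total weight at most $\varepsilon/2$. Since $\sum_s\min(\pi_s,\tau)=\varepsilon$, at least $\varepsilon/(2\tau)$ strata have $v_s\ge1/2$. As $f(1/2)\ge f(1)/16$, this gives

$$f(1)\,\varepsilon/\tau\le32\sum_sf(v_s).$$

Let $z_s=\max\{0,\log(\pi_se^{-v_s}/\tau)\}$. Then

$$f(z_s)\le f(1)\max(z_s,z_s^4)\le24f(1)(e^{z_s}-1)\le24f(1)\,\pi_se^{-v_s}/\tau.$$

Summing gives $\sum_sf(z_s)\le6f(1)\varepsilon/\tau\le192\sum_sf(v_s)$. Finally $\ell_s\le v_s+z_s$, so $f(\ell_s)\le8f(v_s)+8f(z_s)$. ∎

### D.4 Combining the strata

We may assume $n_M\le\Lambda(\varepsilon)$, since otherwise there is nothing to prove. Put $\lambda=\log(1/\varepsilon)\le L$, and take $\Delta_0$ small enough that $\lambda\ge4$.

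Let stratum $s$ have $\nu_s$ labelled items, and define $y_s\ge0$ by $c_0f(y_s)=\nu_s$. Consider the light, thinly calibrated strata

$$H=\{s:\pi_s\le\varepsilon^{3/2},\ y_s\le\lambda/4\}.$$

For $s\in H$, apply Lemma D.1 with $y=\max(y_s,1)$. The resulting gaps satisfy both $\delta_s\ge e^{-y_s}/52$ and $\delta_s\ge\varepsilon^{1/4}/19$. We claim that

$$\Gamma:=\sum_{s\in H}\pi_s\delta_s<\varepsilon/500.\tag{13}$$

Suppose not, so that $\eta\Gamma/4\ge\Delta$. For $i=0,1$, define prior $i$ by drawing the strata in $H$ independently from their measures $\mu_i$, with parameters (12). Give every other stratum $R_s=\alpha$ and a perfect judge. All margins are at least $\gamma$ under both priors.

The two prior means of $R_M$ are $\alpha\pm\eta\Gamma/2$. Its variance is at most $\frac{\eta^2}4\sum_{s\in H}\pi_s^2\le\frac{19}4\eta^2\varepsilon^{5/4}\Gamma$. By Chebyshev's inequality, $R_M\ge\alpha$ under prior 0 and $R_M\le\alpha-\Delta$ under prior 1, each except with probability at most

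$$76\varepsilon^{5/4}/\Gamma\le38000\,\varepsilon^{1/4}.$$

The test's certification probabilities under the two priors thus differ by at least $1-2\zeta-76000\,\varepsilon^{1/4}$.

On the other hand, $f(1)\ge1/(\gamma^2L^3)$ and $n_M\le\Lambda(\varepsilon)\le3Le^{2L}/\gamma^2$. Summing the bound of Lemma D.1 over $H$ shows that the two laws of the data are within total variation distance

$$e^{-3L}\frac{n_M}{c_0f(1)}\le\frac{3L^4e^{-L}}{c_0}.$$

Since $L\ge\log(1/\varepsilon)$, this is a contradiction once $\Delta_0$ is small enough in terms of $\alpha$ and $\zeta$. This proves (13).

Now set $v_s=8y_s$ if $\pi_s\le\varepsilon^{3/2}$, and $v_s=2\lambda$ otherwise. Outside $H$ we have $e^{-v_s}\le\varepsilon^2$, so

$$\sum_s\pi_se^{-v_s}\le52\Gamma+\varepsilon^2\le\varepsilon/4.$$

At most $\varepsilon^{-3/2}$ strata are heavier than $\varepsilon^{3/2}$, and $f(2\lambda)\le18\lambda/\gamma^2\le18\varepsilon^{-1/2}/\gamma^2$. Lemma D.2 therefore gives

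$$\sum_sf(\ell_s)\le1544\Big(\frac{8^4\,n_M}{c_0}+\frac{18}{\gamma^2\varepsilon^2}\Big).$$

Together with (10), this shows that $\Lambda(\varepsilon)=O(n_M)$. ∎

## E Proof of Theorem 5.5

Write $G=G_m(\gamma)$.

**Part 1.** By (8) and Lemma A.1(2), $\mathbb E\hat R\le R+(1-R)G<\alpha$. Each $|Y_s|$ is bounded in terms of $m$ alone, so $V=O(1/K)$. For large $K$ we have $b_s\ge2$, so step 2 never stops the algorithm. Chebyshev's inequality then gives type-II error $O(1/K)$, uniformly over the stated models and judges.

**Part 2.** Let $P(x)=T_m\big((1+\gamma-2x)/(1-\gamma)\big)$, so that $G=2/(1+P(0))$. Let $\gamma=\xi_0<\dots<\xi_m=1$ be the points where $P(\xi_j)=(-1)^j$. Lagrange interpolation gives, for every polynomial $Q$ of degree at most $m$,

$$Q(0)=\sum_j\lambda_jQ(\xi_j),\qquad\lambda_j=\prod_{i\ne j}\frac{\xi_i}{\xi_i-\xi_j}.$$

The sign of $\lambda_j$ is $(-1)^j$. Taking $Q=1$ and $Q=P$ gives $\sum_j\lambda_j=1$ and $\sum_j|\lambda_j|=P(0)$. Writing $\mathsf D_x$ for a point mass at $x$, it follows that

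$$\mu_0=G\Big(\mathsf D_0+\sum_{j\text{ odd}}|\lambda_j|\mathsf D_{\xi_j}\Big),\qquad\mu_1=G\sum_{j\text{ even}}\lambda_j\mathsf D_{\xi_j}$$

are probability measures with equal moments up to order $m$.

Choose $R'\in[0,R]$ with $R'+(1-R')G>\alpha$, taking $R'<R$ if $R>0$. Under prior $i$, draw the strata independently as follows:

- With probability $R'$, the judge is perfect and $R_s=1$.
- Otherwise $\mathrm{FPR}_s=0$, $\mathrm{TPR}_s\sim\mu_i$ and $R_s=\mathbf 1\{\mathrm{TPR}_s=0\}$.

In the second case $q_s=0$, and each outcome probability is a polynomial of degree at most $m$ in $\mathrm{TPR}_s$. The data therefore have the same law under both priors.

Under prior 0, $R_M\to R'+(1-R')G>\alpha$ in probability. A valid test thus certifies with probability at most $\zeta+o(1)$ under either prior. Under prior 1, all margins are at least $\gamma$, and $R_M\le R$ with probability tending to one. The worst-case probability of certification is therefore at most $\zeta+o(1)$. ∎
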